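\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Sharp Sampling Thresholds For Rank Estimation In Noisy Matrix Completion With Relevant Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many entries are needed to determine the number $r$ of latent factors in the matrix completion model with $d$ row covariates of Ma, Niu, Zhang and Zhu (2024). Their theory uses more than $n^{3/2}$ entries of an $n\times n$ matrix, and the best spectral methods use order $n$. We let the covariate coefficients be random and correlated with the factor loadings, and allow heteroskedastic sub-Gaussian noise. For fixed $r$ and $d$ and almost every joint second-moment matrix of coefficients and loadings, the threshold is $n^{1-1/(4\lceil r/d\rceil)}$ entries, in the worst case over distributions with these second moments. For $r\le d$ this is $n^{3/4}$. The factors can thus be counted while almost all rows and columns are empty, although they are mean independent of the covariates. The exponent comes from a controllability index. Under a quantitative relevance condition, we obtain a necessary and sufficient condition for consistent rank estimation at every aspect ratio, observation rate and factor strength, with no logarithmic gap. For strong factors we also find the minimax rate for the variance that they explain, which has a strictly higher threshold. The estimators do not need to know the logistic observation probabilities.
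\end{abstract}

\section{Introduction}

Rating matrices usually come with information about the users. Ma, Niu, Zhang and Zhu \cite{MNZZ} use such information through the model
\begin{equation}\label{eq:theta}
\Theta=X\beta'+\Gamma,\qquad \Gamma=LF',
\end{equation}
where $X\in\RR^{n\times d}$ is observed, while $\beta\in\RR^{m\times d}$, $L\in\RR^{n\times r}$ and $F\in\RR^{m\times r}$ are not. Noisy entries are revealed with covariate-dependent probabilities of order $\alpha$. Their Theorem~3 estimates $r$ consistently when the factors are strong and $(n\wedge m)\alpha^2$ diverges polynomially. For $n\asymp m$ this means more than $n^{3/2}$ entries. We determine how far this requirement can be lowered with the help of the covariates.

Criteria for the number of factors under missingness are also studied in \cite{JMS,CL,ZZZ}. The smallest sample sizes that we know of come from spectral methods for sparse matrices \cite{KMO,SKZ,BCN,SZ}, which detect strong factors from a sufficiently large multiple of $\sqrt{nm}$ entries. Inductive completion \cite{XJZ} can use fewer, but it assumes that observed features span the row and column spaces of the target. Model \eqref{eq:theta} is identified by the opposite assumption, $\E(L_i\mid X_i)=0$. One might therefore expect its covariates to be useless for counting factors.

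They help for an indirect reason. The covariates reveal something about the coefficients $\beta_j$, and these may be correlated with the loadings $F_j$. For instance, the age profile of a movie's audience may be related to its genre. This exposes up to $d$ factors. The loadings of these factors can expose $d$ more, and so on. We call the number $\ell$ of rounds needed to expose all factors the \emph{index} of the model. It depends only on second moments, and generically $\ell=\lceil r/d\rceil$.

Our results concern fixed $r$ and $d$, i.i.d.\ pairs $(\beta_j,F_j)$, and independent sub-Gaussian noise whose law may vary across entries. For strong factors and $n\asymp m$, they give the following thresholds for the expected number of observed entries.
\begin{center}
\begin{tabular}{llcc}\toprule
Index & Generic when & Rank $r$ & Explained variance $\E\Gamma_{ij}^2$\\\midrule
$1$ & $1\le r\le d$ & $n^{3/4}$ & $n^{5/6}$\\
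$2$ & $d<r\le 2d$ & $n^{7/8}$ & $n^{9/10}$\\
$\ell$ & $\lceil r/d\rceil=\ell$ & $n^{1-1/(4\ell)}$ & $n^{1-1/(4\ell+2)}$\\\bottomrule
\end{tabular}
\end{center}
Consistency is possible when the number of entries divided by the threshold diverges, and otherwise it fails in the worst case. The lower bounds hold at \emph{every} positive definite second-moment matrix of finite index. If the index is infinite, order $\sqrt{nm}$ entries are necessary. We also cover rectangular matrices and weak factors. For $n\asymp m$ and $n\alpha\ge1$, factors that satisfy our relevance condition can be counted down to variance $n^{-3/2}\alpha^{-1}$, which is $\sqrt n$ times smaller than the spectral scale $(n\alpha)^{-1}$.

Several ingredients have precedents. Subgraph averages are used for networks in \cite{BCL} and for spectra of incomplete matrices in \cite{KO}. The closest in spirit is \cite{KV}, where sums along paths estimate the explained variance of a linear regression from a sublinear sample. Index one is an analogue of the rank conditions for cross-sectional averages and diversified projections \cite{Pes,FL}. The algebra of controllability, Hankel matrices and block Lanczos truncation is classical \cite{HK,GM}. Two-point responses were used in \cite{CKLN} to hide a low-rank signal in noise of unknown variance. Our contribution is to show that the controllability index determines the sample size, and to prove the matching bounds.

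Section~\ref{sec:model} gives the model and the rank estimator, and Section~\ref{sec:theory} states its consistency. Section~\ref{sec:lower} contains the lower bound and the thresholds. Section~\ref{sec:var} treats the explained variance, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\medskip\noindent{\bf Notations.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\sigma_k$ for the $k$th largest singular value, and $\succeq$ for the semidefinite order. Limits are taken as $n\wedge m\to\infty$. Positive constants $c,C$ do not depend on $n,m,\alpha$ or on a varying factor strength. In upper bounds, these constants and all $O_P$ statements are uniform over the stated class.

\section{Model and Estimation}\label{sec:model}
\subsection{The Model}

Let
\[
Y_{ij}=\Theta_{ij}+\varepsilon_{ij}=X_i'\beta_j+L_i'F_j+\varepsilon_{ij},\qquad i\le n,\ j\le m,
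\]
where the first coordinate of $X_i$ is $1$. We see $X_i$, the indicators $\xi_{ij}$, and $\xi_{ij}Y_{ij}$. An entry of row $i$ is observed with probability
\[
\pi_i=\eta(\log\alpha+X_i'\gamma),\qquad \eta(x)=e^x/(1+e^x),
\]
with unknown $\alpha\in(0,1]$ and $\gamma$. The observed entries are the edges of a bipartite \emph{observation graph} on the rows and columns. A path always has distinct vertices.

We normalize $\E L_iL_i'=I_r$ and put $\Sigma_X=\E X_iX_i'$. Then $\Theta_{ij}=U_i'V_j$, where
\[
U_i=\begin{pmatrix}\Sigma_X^{-1/2}X_i\\L_i\end{pmatrix},\qquad
V_j=\begin{pmatrix}\Sigma_X^{1/2}\beta_j\\F_j\end{pmatrix},\qquad
S:=\E V_jV_j'=\begin{pmatrix}*&B'\\B&\Sigma_F\end{pmatrix}.
\]
Define
\[
G_k=\sum_{a=0}^{k-1}\Sigma_F^aBB'\Sigma_F^a .
\]
The \emph{index} of $S$ is the least $k$ for which $G_k$ is nonsingular. It is $0$ if $r=0$, and $\infty$ if there is no such $k$. This is the controllability index of the pair $(\Sigma_F,B)$. When finite, it is at most $r$.

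The rates are expressed through $\tau=nm\alpha^2$, $\bar\tau=\tau\wedge1$ and
\begin{equation}\label{eq:QT}
Q_k=\min\{n\bar\tau^{k},\,m\bar\tau^{k-1}\},\qquad
T_k=\min\{n\tau^2,\,m\tau\}\,\bar\tau^{2k-2}.
\end{equation}
If $\tau\le1$, then $T_k=Q_{2k}$. The expected number of row-to-row paths with $2k$ edges in the observation graph has order $n\tau^k$. That of column-to-column paths with $2k-2$ edges has order $m\tau^{k-1}$.

\subsection{The Estimation Procedure}\label{sec:est}

Split the rows into halves $\Ic_0,\Ic_1$ and the columns into halves $\Jc_1,\Jc_2$. Fit the logistic regression of $\xi_{ij}$ on $X_i$ by maximum likelihood on $\Ic_0$. Let $\hat\pi_i$ be the fitted probabilities for all rows, with $\hat\pi_i=1$ if there is no unique fit. Set $\hat W_{ij}=\xi_{ij}Y_{ij}/\hat\pi_i$. Let $\hat\alpha$ be the observed fraction of entries, and define $\hat Q_k,\hat T_k$ by substituting it in \eqref{eq:QT}.

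\medskip\noindent{\bf Instruments.} For a column $j$ and $a\ge1$, let $z_{j,a}\in\RR^d$ be the average of
\[
X_{i_a}\prod_{e\in p}\hat W_e
\]
over all paths $p=(j,i_1,j_2,i_2,\dots,j_a,i_a)$ of the complete bipartite graph whose rows lie in $\Ic_0$. Only fully observed paths contribute. Stack $z_{j,1},\dots,z_{j,k}$ into $z_j^k\in\RR^{dk}$.

\medskip\noindent{\bf The rank estimator.} For $h=1,2$, let $R_h$ have rows $|\Jc_h|^{-1}\sum_{j\in\Jc_h}\hat W_{ij}(z_j^k)'$, $i\in\Ic_1$. Let $M_X$ be the projection orthogonal to the covariates on $\Ic_1$, and put
\[
\hat\Omega_k=|\Ic_1|^{-1}R_1'M_XR_2 .
\]
Given a fixed bound $\bar r$ on the rank and a sequence $\varphi_n\to\infty$, define
\begin{equation}\label{eq:rhat}
\hat r=\max_{1\le k\le\bar r:\ \hat T_k\ge1}\#\bigl\{a:\sigma_a(\hat\Omega_k)>\varphi_n\hat T_k^{-1/2}\bigr\},
\end{equation}
with $\hat r=0$ if no $k$ qualifies. The estimator does not use the index, and for fixed $\bar r$ it can be computed in polynomial time.

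\section{Asymptotic Theory}\label{sec:theory}
\subsection{Assumptions}

The numbers $d$, $\bar r$ and $K$ are fixed.

\begin{assumption}\label{as:1}\
\begin{itemize}
\item[i)] The pairs $(X_i,L_i)$ are i.i.d., the pairs $(\beta_j,F_j)$ are i.i.d., and the two samples are independent. Moreover $\E(L_i\mid X_i)=0$, $\E L_iL_i'=I_r$, $\Sigma_X\succeq K^{-1}I_d$, $\Sigma_F$ is nonsingular, and $r\le\bar r$.
\item[ii)] Given the $\sigma$-field $\Fc$ generated by both samples, all $\xi_{ij}$ and $\varepsilon_{ij}$ are independent, $\E(\varepsilon_{ij}\mid\Fc)=0$, and $\PP(\xi_{ij}=1\mid\Fc)=\pi_i$ with $|\gamma|\le K$.
\item[iii)] The Euclidean norms of $X_i$, $L_i$, $\beta_j$, $F_j$, $\Sigma_F^{-1/2}F_j$ and $\varepsilon_{ij}$ have sub-Gaussian norm at most $K$.
\end{itemize}
\end{assumption}

\begin{assumption}[Relevance and strength]\label{as:2}
Either $r=0$, or $G_\ell\succeq K^{-1}\Sigma_F$ and $\Sigma_F\succeq\lambda^2I_r$.
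\end{assumption}

For $1\le\ell\le\bar r$ and $\lambda\in(0,1]$, let $\Mc(\ell,\lambda)$ be the class of models satisfying both assumptions. Its members have index at most $\ell$. The strength $\lambda$ may tend to zero.

\begin{rmk}[Comments about the assumptions]
The conditions on noise and missingness follow Assumption~1 of \cite{MNZZ}. We drop its restrictions on $m/n$ and $\alpha$, and we allow weak factors. We take $\beta_j$ to be random. Given $\beta$, the $F_j$ are then independent but not identically distributed, a relaxation mentioned in \cite{MNZZ}. Relevance is an additional condition. With a suitable $K$ it holds at every fixed $S$ of finite index. It fails when $\beta_j$ and $F_j$ are independent and centered, as in the simulations of \cite{MNZZ}. Theorem~\ref{thm:lower}(ii) shows that such a condition is needed.
\end{rmk}

\subsection{Consistency}

\begin{thm}\label{thm:upper}
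Let $nm\alpha\to\infty$ and $\varphi_n\to\infty$.
\begin{itemize}
\item[i)] Uniformly under Assumption~\ref{as:1}, $\PP(\hat r>r)\to0$.
\item[ii)] If $\lambda^4T_\ell/\varphi_n^2\to\infty$, then $\PP(\hat r=r)\to1$ uniformly over $\Mc(\ell,\lambda)$.
\end{itemize}
\end{thm}

By part (i), $\hat r$ remains an asymptotic lower confidence bound for the rank when the covariates are irrelevant.

\section{Limits of Rank Estimation}\label{sec:lower}

In the lower bounds, the law of $X_i$ and the vector $\gamma$ are arbitrary subject to Assumption~\ref{as:1}. They may be known to the statistician, together with $\alpha$. Constants, including $K$, may depend on this law, on $\gamma$ and on $S$.

\begin{thm}\label{thm:lower}
Let $S$ be any positive definite matrix of size $d+r$, with $1\le r\le\bar r$.
\begin{itemize}
\item[i)] Suppose that $S$ has finite index $\ell$. There are models $\PP_s$, $0\le s\le1$, such that $\PP_1$ has second-moment matrix $S$, $\PP_s$ has $r$ factors for $s>0$, and $\PP_0$ has fewer than $r$ factors. For $s>0$, both $\PP_0$ and $\PP_s$ lie in $\Mc(\ell,\lambda)$ with $\lambda^2=s^2(1\wedge\sigma_{d+r}(S))$. For all $n,m,\alpha$ and every estimator $\tilde r$,
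\[
\PP_0(\tilde r\ge r)+\PP_s(\tilde r<r)\ \ge\ \tfrac14\exp(-Cs^4T_\ell).
\]
\item[ii)] Suppose that $S$ has infinite index. There are two models satisfying Assumption~\ref{as:1}, one with second-moment matrix $S$ and one with fewer factors, whose data laws are within total variation distance $C\tau^2$.
\end{itemize}
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match, both over classes and at each $S$.

\begin{cor}\label{cor:class}
Fix $1\le\ell\le\bar r$ and a sufficiently large $K$. For arbitrary sequences $\alpha,\lambda\in(0,1]$, a uniformly consistent rank estimator over $\Mc(\ell,\lambda)$ exists if and only if $\lambda^4T_\ell\to\infty$.
\end{cor}

Say that the rank is \emph{learnable at $S$} if some estimator has two properties. It overestimates with vanishing probability under every model satisfying Assumption~\ref{as:1} for some $K$. It is also consistent under every such model with second-moment matrix $S$.

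\begin{cor}\label{cor:generic}
Let $S$ be positive definite with $1\le r\le\bar r$ and finite index $\ell$. The rank is learnable at $S$ if and only if $T_\ell\to\infty$. For $n\asymp m$, this is equivalent to
\[
nm\alpha\,/\,n^{1-1/(4\ell)}\to\infty .
\]
For Lebesgue almost every $S$, we have $\ell=\lceil r/d\rceil$.
\end{cor}

\begin{rmk}
In our examples, each response takes two values given $X_i$. They can be taken binary if the covariates are bounded. The noise is heteroskedastic, as \cite{MNZZ} permits. For index one, the exponent $3/4$ cannot be lowered even if the noise variance is an unknown constant; see Appendix~\ref{app:homo}. We do not claim these thresholds for narrower noise classes such as i.i.d.\ Gaussian errors, where nonlinear functions of a single response carry further information.
\end{rmk}

\section{The Variance Explained by the Factors}\label{sec:var}

Let $\vartheta=\E\Gamma_{ij}^2=\tr\Sigma_F$. This is the reduction in mean squared prediction error obtained by using $\Theta_{ij}$ in place of $X_i'\beta_j$. It measures how much a completed matrix could add to the regression on covariates.

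Let $\hat\mu_a$ be the average of $X_{i_0}X_{i_a}'\prod_{e\in p}\hat W_e$ over all paths $p=(i_0,j_1,i_1,\dots,j_a,i_a)$ of the complete bipartite graph. In particular $\hat\mu_0=n^{-1}\sum_iX_iX_i'$. Form the symmetric block Hankel matrices $\hat H=(\hat\mu_{a+b})_{a,b=0}^\ell$ and $\hat H_+=(\hat\mu_{a+b+1})_{a,b=0}^\ell$. Obtain $\hat H^-$ from $\hat H$ by inverting the eigenvalues above $\hat Q_{2\ell+1}^{-1/4}$ and setting the others to zero. Define
\[
\hat\vartheta=\tr(\hat H^-\hat H_+)-\tr(\hat\mu_0^{-1}\hat\mu_1).
\]

\begin{thm}\label{thm:var}\
\begin{itemize}
\item[i)] If $\lambda$ is fixed and $Q_{2\ell+1}\to\infty$, then $\hat\vartheta-\vartheta=O_P(Q_{2\ell+1}^{-1/2})$ uniformly over $\Mc(\ell,\lambda)$.
\item[ii)] Let $S$ be positive definite with $1\le r\le\bar r$ and finite index $\ell$. There are constants $K,\lambda,c$ such that, for all $n,m,\alpha$ and every estimator $\tilde\vartheta$,
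\[
\sup_{\Mc(\ell,\lambda)}\PP\Bigl(|\tilde\vartheta-\vartheta|\ge c\,\bigl(1\wedge Q_{2\ell+1}^{-1/2}\bigr)\Bigr)\ge c .
\]
The supremum can be restricted to two models with $r$ factors, one of which has second-moment matrix $S$.
\end{itemize}
\end{thm}

For $n\asymp m$, we have $Q_{2\ell+1}\to\infty$ exactly when $nm\alpha/n^{1-1/(4\ell+2)}\to\infty$. Hence there is a polynomially wide range of sample sizes in which the factors can be counted but their total variance cannot be estimated uniformly consistently.

\section{Conclusion}\label{sec:con}

Relevant covariates move rank estimation polynomially below the spectral threshold. For a square matrix with strong factors and index one, the requirement of \cite{MNZZ} falls from $n^{3/2}$ entries to its square root, and no further in the worst case. Generically, each additional group of $d$ factors lengthens the shortest informative path by four edges. These results concern the rank and the explained variance. Estimating the individual entries requires more observations. The thresholds for growing $r$ or $d$, and for narrower noise classes, remain open.

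\appendix
\section*{Appendix}

Appendices~\ref{app:pi} and~\ref{app:aux} collect auxiliary results. Appendices~\ref{app:upper}--\ref{app:var} prove the theorems and corollaries.

We call a family of random variables \emph{regular} if its members are functions of $(\Fc,\varepsilon)$ and each of their moments is bounded by a constant. Bounded products of regular variables are regular. Since
\[
\tfrac12\alpha e^{-K|X_i|}\le\pi_i\le\alpha e^{K|X_i|},
\]
the variables $\pi_i/\alpha$ and $\alpha/\pi_i$ are regular. So are $Y_{ij}$ and $e^{C|X_i|}$.

\section{Properties of $\hat\pi_i$}\label{app:pi}

Let $\delta_n$ be the distance between the fitted and true logistic coefficient vectors, and let $\rho_i=\pi_i/\hat\pi_i$.

\begin{lem}\label{lem:pi}
Let Assumption~\ref{as:1} hold and $nm\alpha\to\infty$. Then $\delta_n=O_P((nm\alpha)^{-1/2})$ and $|\log\rho_i|\le\delta_n|X_i|$. With probability tending to one, $\hat\alpha/\alpha$, $\hat Q_k/Q_k$ and $\hat T_k/T_k$ lie in $[c,C]$ for each fixed $k$.
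\end{lem}

\begin{proof}
We have $\eta'(x)\ge e^{-|x|}/4$. On the unit ball around the true coefficient, the negative Hessian of the log likelihood is therefore at least
\[
\frac{m\alpha}4\sum_{i\in\Ic_0}X_iX_i'e^{-(K+1)|X_i|}.
\]
Each summand has mean at least $cI_d$, as one sees by truncating $|X_i|$ at a large constant. By Chebyshev's inequality, the display is at least $c\,nm\alpha I_d$ with probability tending to one. The score at the truth has second moment at most $Cnm\alpha$, so concavity gives the bound on $\delta_n$. The bound on $\rho_i$ holds because $\log\eta$ is $1$-Lipschitz. Finally, $\hat\alpha/\alpha$ has mean in $[c,C]$ and variance at most $C/n+C/(nm\alpha)$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

Let $J=(I_d,0)'\in\RR^{(d+r)\times d}$, so that $\E U_iU_i'=I$ and $\E U_iX_i'=J\Sigma_X^{1/2}$. Let $P_a$ and $N_a$ be the upper $d\times d$ and lower $r\times d$ blocks of $S^aJ$. Let $\Kc_k$ be the column span of $[J,SJ,\dots,S^kJ]$.

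\begin{lem}\label{lem:krylov}
For fixed $k$, $cG_k\preceq\sum_{a=1}^kN_aN_a'\preceq CG_k$ and $\Kc_k=\RR^d\oplus\operatorname{range}(G_k)$.
\end{lem}

\begin{proof}
The recursion $N_{a+1}=BP_a+\Sigma_FN_a$, with $N_0=0$ and $P_0=I_d$, gives $N_a=\sum_{b<a}\Sigma_F^bBP_{a-1-b}$. Thus $[N_1,\dots,N_k]$ equals $[B,\dots,\Sigma_F^{k-1}B]$ times a bounded block triangular matrix with identity diagonal blocks. That matrix has a bounded inverse, and both claims follow.
\end{proof}

Put $\mu_a=\Sigma_X^{1/2}J'S^aJ\Sigma_X^{1/2}$ and $v_k=\{(n\alpha\wedge1)\bar\tau^{k-1}\}^{-1}\ge1$. By \eqref{eq:QT},
\begin{equation}\label{eq:v}
T_k^{-1/2}=\frac{v_k}{m\alpha\sqrt n}.
\end{equation}

\begin{lem}\label{lem:path}
Let Assumption~\ref{as:1} hold, fix $k\ge1$, and suppose that $Q_k\to\infty$.
\begin{itemize}
\item[(1)] For $0\le a\le k$, $\hat\mu_a=\mu_a+O_P(Q_k^{-1/2})$.
\item[(2)] For $1\le a\le k$ and $h=1,2$, we have $|\Jc_h|^{-1}\sum_{j\in\Jc_h}V_jz_{j,a}'=O_P(1)$ and
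\[
|\Jc_h|^{-1}\sum_{j\in\Jc_h}\Sigma_F^{-1/2}F_jz_{j,a}'=\Sigma_F^{-1/2}N_a\Sigma_X^{1/2}+O_P(Q_k^{-1/2}).
\]
\item[(3)] There are functions $\bar z_j$ of the data in $\Ic_0$ such that $|z_j^k|\le\bar z_j$ when $\delta_n\le1$, and $\E(|g|\bar z_j^2)\le Cv_k$ for regular $g$.
\end{itemize}
\end{lem}

\begin{proof}
{\bf Step 1: overlaps.} For a path $p$, let $w_p=\prod_{(i,j)\in p}\xi_{ij}/\pi_i$. Let $e(p\cap q)$ be the number of edges common to two paths. Integrating out $\xi$ gives, for regular $g$,
\begin{equation}\label{eq:mom}
\E|g|w_p\le C,\qquad \E|g|w_pw_q\le C\alpha^{-e(p\cap q)}.
\end{equation}
Give a graph with $x$ rows, $y$ columns and $e$ edges the weight $n^xm^y\alpha^e$. Weights multiply over components. Every path in the lemma has the shape of a subpath of a row-to-row path with $2k$ edges. Such subpaths, including single vertices, have weights
\[
n\tau^b\ \ (0\le b\le k),\qquad m\tau^b\ \ (0\le b<k),\qquad (n\tau^{b+1}\cdot m\tau^b)^{1/2}\ \ (0\le b<k).
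\]
All of these are at least $Q_k$. In particular $nm\alpha\ge Q_k$.

Fix $p$ in one of the families averaged in (1) or (2), and draw $q$ uniformly from the same family. The probability that $q$ contains $x$ given rows and $y$ given columns is at most $Cn^{-x}m^{-y}$. The path $p$ has boundedly many subgraphs, and their components are subpaths. Summing over the possible intersections gives
\begin{equation}\label{eq:overlap}
\operatorname{avg}_q\ \alpha^{-e(p\cap q)}1\{p,q\text{ share a vertex}\}\le C/Q_k .
\end{equation}

{\bf Step 2: parts (1) and (2).} First use $\pi_i$ in place of $\hat\pi_i$. Each coordinate of each statistic is then an average of terms $g_pw_p$ with $g_p$ regular. Conditional expectation given $\Fc$ replaces the factor of every edge by $\Theta_{ij}=U_i'V_j$. Hence the three statistics have means $\mu_a$, $S^aJ\Sigma_X^{1/2}$ and $\Sigma_F^{-1/2}N_a\Sigma_X^{1/2}$, and terms on vertex-disjoint paths are uncorrelated. By \eqref{eq:mom} and \eqref{eq:overlap}, the variances are at most $C/Q_k$.

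Passing to $\hat\pi_i$ multiplies a term by $\prod_{(i,j)\in p}\rho_i$. When $\delta_n\le1$, this product differs from $1$ by at most $\delta_n$ times a regular variable. By \eqref{eq:mom}, the average changes by $O_P(\delta_n)=O_P(Q_k^{-1/2})$.

{\bf Step 3: part (3).} Let $\bar z_j$ be the sum over $a\le k$ of the averages of
\[
|X_{i_a}|\,w_p\prod_{(i,l)\in p}e^{|X_i|}|Y_{il}|
\]
over the paths that define $z_{j,a}$. Two such paths always share the root $j$. Leaving the root out of the weight, the component of their intersection that contains $j$ has weight $\tau^b$ or $n\alpha\tau^b$, with $0\le b<k$. This is at least $1/v_k$. Every other component has weight at least $Q_k\ge1$. The count in Step~1 now gives $\operatorname{avg}_q\alpha^{-e(p\cap q)}\le Cv_k$, and \eqref{eq:mom} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:pi}, we may work on $\{\delta_n\le1\}$ and consider only those $k$ with $T_k\ge c$. For these, $Q_k\to\infty$. Indeed, $Q_k=n\wedge m$ if $\tau\ge1$, and $Q_k^2\ge(n\wedge m)T_k$ if $\tau\le1$. Fix such a $k$ and put $t=T_k^{-1/2}$. In this proof, the matrices $X$ and $L$ are restricted to $\Ic_1$.

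\medskip\noindent{\bf Step 1: decomposition.} Let $\Gc$ be generated by $\Fc$ and the data in $\Ic_0$. Let $A_h^X$ and $A_h^F$ be the first $d$ and last $r$ rows of $|\Jc_h|^{-1}\sum_{j\in\Jc_h}V_j(z_j^k)'$. Write $\tilde X=X\Sigma_X^{-1/2}$ and $\tilde L=\diag(\rho)L$. Then
\[
R_h=\tilde XA_h^X+\tilde LA_h^F+\Delta_h+E_h,\qquad \Delta_h=(\diag(\rho)-I)\tilde XA_h^X,
\]
where the $i$th row of $E_h$ is
\[
|\Jc_h|^{-1}\rho_i\sum_{j\in\Jc_h}(\xi_{ij}Y_{ij}/\pi_i-\Theta_{ij})(z_j^k)'.
\]
The other three terms are $\Gc$-measurable. Given $\Gc$, all rows of $E_1$ and $E_2$ are independent and centered. The conditional second moment of row $i$ is at most
\[
\nu_i=\frac{C}{m^2\alpha}\sum_j\bar z_j^2g_{ij},\qquad g_{ij}=e^{2|X_i|}\frac{\alpha}{\pi_i}\E(Y_{ij}^2\mid\Fc).
\]
The $g_{ij}$ are regular. By Cauchy--Schwarz, Lemma~\ref{lem:path}(3) and \eqref{eq:v},
\begin{equation}\label{eq:nu}
|\nu|^2\le\frac C{m^4\alpha^2}\Bigl(\sum_j\bar z_j^2\Bigr)\Bigl(\sum_{i,j}\bar z_j^2g_{ij}^2\Bigr)=O_P\Bigl(\frac{nv_k^2}{m^2\alpha^2}\Bigr)=O_P(n^2t^2).
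\end{equation}
Using $\sum_i\nu_i\le\sqrt n|\nu|$, Lemma~\ref{lem:pi} and Lemma~\ref{lem:path}(2), we also obtain
\begin{equation}\label{eq:ED}
\|E_h\|_F^2=O_P(n^{3/2}t),\qquad \|\Delta_h\|_F^2=O_P\bigl((m\alpha)^{-1}\bigr)=O_P(n^{1/2}t).
\end{equation}

\noindent{\bf Step 2: no overestimation.} Let $\Pi$ project onto the span of $M_X\tilde L$, and let $M=M_X-\Pi$. Then $M$ is a $\Gc$-measurable projection that annihilates $\tilde X$ and $\tilde L$. Since $\sum_{i'}M_{ii'}^2\le1$,
\[
\E(\|E_1'ME_2\|_F^2\mid\Gc)\le\sum_{i,i'}M_{ii'}^2\nu_i\nu_{i'}\le|\nu|^2 .
\]
Together with \eqref{eq:nu} and \eqref{eq:ED}, this gives $\|R_1'MR_2\|=O_P(nt)$. Therefore
\begin{equation}\label{eq:omega}
\hat\Omega_k=|\Ic_1|^{-1}R_1'\Pi R_2+O_P(t).
\end{equation}
The first term has rank at most $r$. With probability tending to one, the threshold in \eqref{eq:rhat} lies between $c\varphi_nt$ and $C\varphi_nt$. Taking a union over $k\le\bar r$ proves (i).

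\medskip\noindent{\bf Step 3: no underestimation.} Let $r\ge1$ and $k=\ell$. Now $\varphi_nt=o(\lambda^2)$, and in particular $T_\ell\to\infty$. The inequalities below hold with probability tending to one.

The normalized Gram matrix of $(\tilde X,\tilde L)$ converges to the identity, so $\sigma_r(\Pi\tilde L)=\sigma_r(M_X\tilde L)\ge c\sqrt n$. Lemmas~\ref{lem:krylov} and~\ref{lem:path}(2) and Assumption~\ref{as:2} give $\sigma_r(\Sigma_F^{-1/2}A_h^F)\ge c$, hence $\sigma_r(A_h^F)\ge c\lambda$. Moreover,
\[
\E(\|\Pi E_h\|_F^2\mid\Gc)\le\sum_i\Pi_{ii}\nu_i\le\sqrt r\,|\nu| ,
\]
so $\|\Pi(\Delta_h+E_h)\|^2=O_P(nt)=o_P(n\lambda^2)$. Write $\Pi=OO'$, where $O$ has $r$ orthonormal columns. We have shown that $\sigma_r(O'R_h)\ge c\lambda\sqrt n$. Consequently
\[
\sigma_r(R_1'\Pi R_2)\ge\sigma_r(O'R_1)\,\sigma_r(O'R_2)\ge cn\lambda^2.
\]
By \eqref{eq:omega}, $\sigma_r(\hat\Omega_\ell)\ge c\lambda^2$, which exceeds the threshold. \qed

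\section{Proofs of Theorem \ref{thm:lower} and Its Corollaries}\label{app:lower}

\subsection{The construction}

Let $S$ have finite index $\ell$. Decompose $\RR^{d+r}$ into the orthogonal blocks $\Kc_0$ and $\Kc_a\ominus\Kc_{a-1}$, $1\le a\le\ell$. By Lemma~\ref{lem:krylov}, the last block is nonzero, and an adapted basis is obtained by rotating only the factor coordinates. Rotating $L_i$ and $F_j$ together does not change the data, so we work in this basis.

Since $S$ is symmetric and $S\Kc_a\subseteq\Kc_{a+1}$, it is block tridiagonal. Its Cholesky factor $\Lambda$, with $S=\Lambda\Lambda'$, is therefore lower block bidiagonal with nonsingular diagonal blocks. Let $L_i\in\RR^r$ and $\zeta_j\in\RR^{d+r}$ consist of independent fair signs, independent of $X$, and put $V_j=\Lambda\zeta_j$. With subscripts for blocks,
\begin{equation}\label{eq:chain}
\Theta_{ij}=\sum_{a=0}^\ell U_{i,a}'\Lambda_{aa}\zeta_{j,a}+\sum_{a=1}^\ell U_{i,a}'\Lambda_{a,a-1}\zeta_{j,a-1}.
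\end{equation}
Assign \emph{level} $2a$ to $U_{i,a}$ and level $2a+1$ to $\zeta_{j,a}$. Each summand of \eqref{eq:chain} is bilinear in two blocks of adjacent levels. Level $0$ consists of the covariates. Given $X$ and the observation graph, all blocks of positive level are independent and centered.

Choose $b_0$ so that $b_i=b_0(1+|X_i|)$ is at least four times the sum of the absolute values of the summands in \eqref{eq:chain}. If $X_i$ is bounded, a constant $b_i$ will do. Given $\Fc$, let the responses be independent with
\begin{equation}\label{eq:channel}
\PP(Y_{ij}=\pm b_i\mid\Fc)=\tfrac12(1\pm\Theta_{ij}/b_i).
\end{equation}
We keep the same $b_i$ in all variants below, and $|\Theta_{ij}|\le b_i/2$ in each of them. The noise is conditionally centered and bounded by $2b_i$, so Assumption~\ref{as:1} holds. The law of $X$ and the observation graph is the same in all variants. Given these, the signs $y_{ij}$ of the observed responses have probability proportional to
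\begin{equation}\label{eq:lik}
\E\prod_{(i,j):\,\xi_{ij}=1}(1+y_{ij}\Theta_{ij}/b_i),
\end{equation}
where the expectation is over the blocks of positive level.

Let $D_s$ multiply the last block by $s$ and fix the others. Define $\PP_s$ by replacing $V_j$ with $D_sV_j$. In \eqref{eq:chain}, this multiplies the summands that use level $2\ell$ by $s$. The new loading matrix is $D_s\Sigma_FD_s$. For $a\le\ell-2$, the last block of $\Sigma_F^aB$ vanishes. By induction,
\[
(D_s\Sigma_FD_s)^aD_sB=D_s\Sigma_F^aB\qquad(0\le a\le\ell-1).
\]
Thus $G_\ell$ becomes $D_sG_\ell D_s$, and relevance holds with a constant that does not depend on $s>0$. The norm of $\Sigma_F^{-1/2}F_j$ is unchanged, and $D_s\Sigma_FD_s\succeq s^2\sigma_{d+r}(S)I_r$ for $s\le1$. For $s=0$ we discard the last block of factors. What remains is a principal submatrix of $S$, with index $\ell-1$. This proves the membership claims in Theorem~\ref{thm:lower}(i).

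\subsection{Which entries carry information}

Call an edge at a vertex $x$ \emph{$t$-deep at $x$} if it is the first edge of a path that starts at $x$ and has $t$ edges in the observation graph. Expand \eqref{eq:lik} using \eqref{eq:chain}. A term of the expansion chooses a set of observed edges and one summand for each of them.

\begin{lem}\label{lem:deep}
Suppose that the observation graph is a forest. If a term with nonzero expectation uses the block of level $t\ge1$ at a vertex $x$, then at least two edges use that block, and all edges that use it are $t$-deep at $x$.
\end{lem}

\begin{proof}
If a block of positive level is used by exactly one edge, the term is linear in that block and has expectation zero. This proves the first claim.

Now leave $x$ along an edge that uses its block of level $t$. At the other endpoint, this edge uses a block of level $t\pm1$. If that level is positive, a different edge uses the same block, and we continue along it. The walk never backtracks. In a finite forest it is a path and must stop. It can stop only at level $0$, which takes at least $t$ steps.
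\end{proof}

For $t\ge2$, let $Z_t$ count the unordered pairs of edges that are $t$-deep at a common vertex. This vertex is required to be a row when $t$ is even and a column when $t$ is odd.

\begin{lem}\label{lem:count}
There is $\tau_0\in(0,1]$ such that the following holds for $\tau\le\tau_0$. The observation graph has a cycle with probability at most $C\tau^2\le1/4$, and $\E(Z_t1\{\text{forest}\})\le CQ_t$ for fixed $t\ge2$. In particular, with probability at least $1/2$, the graph is a forest and $Z_t\le CQ_t$.
\end{lem}

\begin{proof}
The expected number of cycles with $2k$ edges is at most $(nm\E\pi_1^2)^k\le(C\tau)^k$. Summing over $k\ge2$ gives the first claim.

In a forest, each pair counted by $Z_t$ is the middle pair of a row-to-row path with $2t$ edges. After the end edges are removed, it is also the middle pair of a column-to-column path with $2t-2$ edges. The expected numbers of these paths are at most $Cn\tau^t$ and $Cm\tau^{t-1}$. The last claim follows from Markov's inequality.
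\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsy}: for any laws $P,P'$ and any event $A$,
\begin{equation}\label{eq:BH}
P(A)+P'(A^c)\ge\tfrac12e^{-\KL(P'\|P)}.
\end{equation}

\noindent{\bf Step 1: a bound on the divergence.} Condition on $X$ and the graph. Let $\mathcal D$ be a set of edges such that deleting the level-$2\ell$ summands from all edges outside $\mathcal D$ leaves \eqref{eq:lik} unchanged. Let $Z(\mathcal D)$ count the pairs of edges in $\mathcal D$ that share a row. We claim that the conditional laws satisfy
\begin{equation}\label{eq:KL}
\KL(\PP_s\|\PP_0)\le s^4Z(\mathcal D).
\end{equation}
Make the deletion. By symmetry, we may multiply each $U_{i,\ell}$ by a new independent fair sign $\omega_i$. Reveal all latent variables except these signs, which can only increase the divergence. The rows are now independent, and
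\[
\Theta_{ij}=\Theta_{ij}^0+s\omega_ic_{ij},\qquad |\Theta_{ij}^0|,|c_{ij}|\le b_i/2,
\]
where $\Theta^0$ is the mean under $\PP_0$ and $c_{ij}=0$ outside $\mathcal D$. Put $x_{ij}=s^2c_{ij}^2/\{b_i^2-(\Theta_{ij}^0)^2\}\le s^2$. By \eqref{eq:channel}, the chi-square divergence of row $i$ satisfies
\[
1+\chi_i^2=\tfrac12\prod_j(1+x_{ij})+\tfrac12\prod_j(1-x_{ij})\le\prod_{j<l}(1+x_{ij}x_{il}).
\]
The inequality holds because the middle expression is the sum of all square-free monomials of even degree, and each of them occurs on the right. Summing $\KL\le\log(1+\chi_i^2)$ over rows proves \eqref{eq:KL}.

\medskip\noindent{\bf Step 2: $\tau\le\tau_0$.} On a forest, Lemma~\ref{lem:deep} allows us to take $\mathcal D$ to be the edges that are $2\ell$-deep at their row. Then $Z(\mathcal D)=Z_{2\ell}$. By Lemma~\ref{lem:count}, the conditional divergence is at most $Cs^4Q_{2\ell}=Cs^4T_\ell$ with probability at least $1/2$.

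\medskip\noindent{\bf Step 3: $\tau>\tau_0$.} A column with one observed entry contributes the factor $1$ to \eqref{eq:lik}, because $\zeta_j$ is centered. On any graph, we may therefore take $\mathcal D$ to be the edges whose column has at least two entries. Then
\[
\E Z(\mathcal D)\le Cnm^2\alpha^2\min\{1,n^2\alpha^2\}=C\min\{m\tau,n\tau^2\}\le CT_\ell .
\]
Again the conditional divergence is at most $Cs^4T_\ell$ with probability at least $1/2$. In both cases, applying \eqref{eq:BH} conditionally and averaging proves (i).

\medskip\noindent{\bf Step 4: infinite index.} Now $\Kc=\bigcup_k\Kc_k$ is a proper $S$-invariant subspace that contains $\RR^d\oplus0$. Hence $S$ is block diagonal for $\Kc\oplus\Kc^\perp$. Repeat the construction with a block diagonal $\Lambda$. Then $\Theta_{ij}=\Theta_{ij}^0+U_{i,\perp}'\Lambda_\perp\zeta_{j,\perp}$, where $\Theta^0$ has fewer factors and does not involve the two blocks marked $\perp$. In a term with nonzero expectation, the edges that choose the last summand form a graph with no vertex of degree one. In a forest there are no such edges. So the laws with means $\Theta$ and $\Theta^0$ agree on forests, and Lemma~\ref{lem:count} proves (ii) for $\tau\le\tau_0$. For $\tau>\tau_0$, enlarge $C$. \qed

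\subsection{Proofs of Corollaries \ref{cor:class} and \ref{cor:generic}}

If $\lambda^4T_\ell\to\infty$, then $(nm\alpha)^2=nm\tau\ge nT_\ell\to\infty$. Theorem~\ref{thm:upper} applies with $\varphi_n=(\lambda^4T_\ell)^{1/4}$. For the converse in Corollary~\ref{cor:class}, take $r=\ell$. Let $\Sigma_F$ be diagonal with distinct entries, and let $B$ have one column of ones and all other columns zero. The index is $\ell$ by the Vandermonde determinant. Large diagonal entries make $S\succeq I$. Now apply Theorem~\ref{thm:lower}(i) with $s=\lambda$ along a subsequence on which $\lambda^4T_\ell$ is bounded.

In Corollary~\ref{cor:generic}, each model with the given $S$ belongs to $\Mc(\ell,\lambda)$ for some constants $K$ and $\lambda$. The estimator with $\varphi_n=T_\ell^{1/4}$ uses neither constant, which proves sufficiency. Necessity is Theorem~\ref{thm:lower}(i) with $s=1$. For $n\asymp m$, we have $T_\ell\to\infty$ exactly when $n\tau^{2\ell}\to\infty$, and $nm\alpha\asymp n\sqrt\tau$.

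Finally, $\operatorname{rank}G_k\le dk$, so $\ell\ge k_0:=\lceil r/d\rceil$. The polynomial $\det G_{k_0}$ in the entries of $S$ is not identically zero. To see this, take $\Sigma_F$ diagonal with distinct entries, divide the factors into $d$ groups of size at most $k_0$, and let the columns of $B$ be the indicators of the groups. The Vandermonde determinant applies to each group. Hence $\ell=k_0$ almost everywhere. \qed

\subsection{An example with constant noise variance}\label{app:homo}

Let $\zeta_j$ be fair signs, and let $u_i=\pm1/2$ have mean $1/4$, all independent of each other and of $X$. Compare responses in $\{-1,1\}$ with means
\[
\Theta_{ij}^0=\zeta_j/4\qquad\text{and}\qquad\Theta_{ij}=u_i\zeta_j=\zeta_j/4+(u_i-1/4)\zeta_j .
\]
The first model has no factor and noise variance $15/16$. The second has one factor, index one and noise variance $3/4$. Assign levels $0$, $1$ and $2$ to the intercept, $\zeta_j$ and $u_i-1/4$. The proof of Lemma~\ref{lem:deep} shows that the two laws agree on forests with $Z_2=0$. By Lemma~\ref{lem:count}, their total variation distance tends to zero if $T_1\to0$. For $n\asymp m$, this covers every sample of $o(n^{3/4})$ expected entries.

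\section{Proof of Theorem \ref{thm:var}}\label{app:var}

\noindent{\bf Part (i).} Let $A$ have block columns $S^aJ\Sigma_X^{1/2}$, $0\le a\le\ell$. The population Hankel matrices are $H=A'A$ and $H_+=A'SA$. The bounded matrix $A$ is block upper triangular, with diagonal blocks $\Sigma_X^{1/2}$ and $[N_1\Sigma_X^{1/2},\dots,N_\ell\Sigma_X^{1/2}]$. By Lemma~\ref{lem:krylov} and the assumptions, both have bounded right inverses. Hence $\sigma_{d+r}(A)\ge c$ and $AH^\dagger A'=I$, where $\dagger$ denotes the pseudoinverse. It follows that
\[
\tr(H^\dagger H_+)-\tr(\mu_0^{-1}\mu_1)=\tr S-\tr(J'SJ)=\vartheta .
\]
By Lemma~\ref{lem:path}(1), all sample moments involved have error $O_P(Q_{2\ell+1}^{-1/2})$. With probability tending to one, exactly $d+r$ eigenvalues of $\hat H$ are retained, and each is at least $c$. The truncated matrix $\tilde H$ then has the same rank as $H$ and lies within $2\|\hat H-H\|$ of it. For matrices of equal rank, $\|\tilde H^\dagger-H^\dagger\|\le2\|\tilde H^\dagger\|\,\|H^\dagger\|\,\|\tilde H-H\|$ by \cite{Wed}. Since $\hat H^-=\tilde H^\dagger$, the claim follows.

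\medskip\noindent{\bf Part (ii).} In \eqref{eq:chain}, multiply $\zeta_{j,\ell}$ by $\sqrt2\,\omega_j$, where the $\omega_j$ are independent Bernoulli$(1/2+u)$ variables and $0\le u\le1/4$. At $u=0$, the second-moment matrix is $S$. In general, only its last diagonal block changes, by $2u\Lambda_{\ell\ell}\Lambda_{\ell\ell}'$. Thus $\vartheta$ increases by at least $cu$, while $r$ and $G_\ell$ stay the same. All these models lie in one class $\Mc(\ell,\lambda)$.

Condition on $X$, the graph and $\omega$. On a forest, Lemma~\ref{lem:deep} with $t=2\ell+1$ shows that \eqref{eq:lik} depends on $\omega_j$ only if column $j$ has two $t$-deep edges. There are at most $Z_{2\ell+1}$ such columns. By data processing, the divergence between the models $u$ and $0$, given $X$ and the graph, is at most $Cu^2Z_{2\ell+1}$. If $\tau\le\tau_0$, this is at most $Cu^2Q_{2\ell+1}$ with probability at least $1/2$.

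If $\tau>\tau_0$, then $Q_{2\ell+1}\ge c(n\wedge m)$. For $m\le n$, reveal all $\omega_j$ to get the bound $Cu^2m$ on every graph. For $n<m$, multiply $U_{i,\ell}$ by $\sqrt2\,\omega_i$ instead. After $L_i$ is renormalized, the second-moment matrix is $D_sSD_s$ with $s^2=1+2u$. The computation in Appendix~\ref{app:lower} shows that the models stay in one class. Again $\vartheta$ increases by at least $cu$, and the divergence is at most $Cu^2n$.

In every case, take $u=(1\wedge Q_{2\ell+1}^{-1/2})/4$. The conditional divergence is then bounded by a constant with probability at least $1/2$. Apply \eqref{eq:BH} to the event that $\tilde\vartheta$ exceeds the midpoint of the two values of $\vartheta$. \qed

\end{document}
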